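\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}_d}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A short proof of sharp error estimates\\ for a training-free diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training-free diffusion model draws samples by integrating the probability flow ODE of a Gaussian mixture. Wang, Zhang, Yang, Bao, Cao, and Zhang bounded the expected error of the Euler scheme with step $h$ in dimension $d$ by $\mathcal O(dh)$ in the $\ell_2$ norm and, for diagonal covariance, by $\mathcal O(h\log d)$ in the $\ell_\infty$ norm. We give a short, self-contained proof with stronger conclusions. The mixture weights are the softmax of affine functions of the state, and one inequality for the softmax replaces the derivative estimates for the weights, the drift, and the trajectory. This gives $\mathcal O(\sqrt d\,h)$ in $\ell_2$. The same recursion, read in the sub-Gaussian norm, gives $\mathcal O(h\sqrt{\log d})$ in $\ell_\infty$ without diagonality. Both rates are optimal, and the constants do not depend on the number of mixture components.
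\end{abstract}

\noindent\textbf{Key words.} Training-free diffusion model, probability flow ODE, Euler scheme, softmax, sub-Gaussian norm

\section{Introduction}

Diffusion models \cite{ho,song} generate samples by running a noising process backward in time, which requires the score of the noised target. A training-free model obtains this score in closed form by taking the target to be a mixture centered at the data. Liu et al.\ \cite{liu} used the resulting probability flow ODE to pair Gaussian inputs with outputs, and fitted a one-step generator to these pairs by regression. The quality of the pairs depends on how accurately the ODE is solved.

Wang et al.\ \cite{wang} analyzed the explicit Euler scheme for this ODE. They assume that the data lie in a fixed Euclidean ball, and their constants depend on its radius and on the extreme eigenvalues of the mixture covariance. Their main result \cite[Theorem~3.8]{wang} bounds the expected $\ell_2$ error by $Cdh$. A companion result \cite[Theorem~3.9]{wang} bounds the expected $\ell_\infty$ error by $C(1+\ln d)h$ when the covariance is diagonal. Both are derived from a pathwise estimate \cite[Theorem~3.7]{wang}. Its proof treats the spatial gradient and the time derivative of the mixture weights in separate lemmas, then estimates the Jacobian and the time derivative of the drift, and finally bounds the second derivative of the trajectory.

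We prove all three results without these computations. Writing $z_0$ for the exact output and $z^K$ for the Euler output, we show that
\[
\E\|z_0-z^K\|_2\le C\sqrt d\,h,\qquad
\E\|z_0-z^K\|_\infty\le C\sqrt{1+\ln d}\;h ,
\]
with no diagonality assumption. The argument has three features. First, the term of the Gaussian exponents that is quadratic in the state is common to all components, so we cancel it before estimating anything. In \cite{wang} it is carried along, and it is the source of the factor $d$. Second, once it is gone, a single softmax inequality controls increments in space and time together. The main theorem needs only this inequality and one recursion. Third, the $\ell_\infty$ bound follows from the same recursion in the sub-Gaussian norm, at the cost of one more short lemma. Some additional idea is needed here, because the passage from $\ell_2$ to $\ell_\infty$ in \cite{wang} has a gap (Section~\ref{sec:gap}).

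Section~\ref{sec:setting} describes the model, and Section~\ref{sec:analysis} contains the proofs. Section~\ref{sec:examples} tests the estimates on two examples in closed form.

\subsection{Related work on discretization errors of probability flow ODEs}

The rate $\sqrt d\,h$ is known for closely related flows. Beyler and Bach \cite{beyler} prove a mean-square local error of order $\sqrt d\,h^2$ for the heat-flow parametrization, with a target of bounded support that may be smoothed by an isotropic Gaussian. Meng and Wang \cite{meng} obtain a Wasserstein bound of order $\sqrt d\,h$ for the F\"ollmer flow under a Gaussian tail condition. They bound the time derivative of the velocity using, among other tools, the Brascamp--Lieb inequality. St\'ephanovitch \cite{steph} derives sharp sampling rates from regularity estimates for flow matching and diffusion models. Closest in spirit to our $\ell_\infty$ argument is the work of Gatmiry, Chen, and Salim \cite{gatmiry}. They prove dimension-free coordinatewise moment bounds for time derivatives of the drift, using expansions in posterior moments in which the state is paired with the data through inner products. For unadjusted Langevin, $\ell_\infty$ errors that depend only logarithmically on $d$ are studied in \cite{chen}.

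Most of our ingredients are standard. The softmax form of the score appears, for example, in \cite{scarvelis}. Bounding the derivative of a posterior mean by a covariance is a familiar step for heat flows \cite{mik}. The error recursion is the classical one for Euler's method \cite{hairer}, and the sub-Gaussian norm is treated in \cite{vershynin}. The integrating factor in Eq.~\eqref{eq:apriori} is also used in \cite[Lemma~3.4]{wang}. Our contribution is the short route through these ingredients, together with the dimension-free Lipschitz estimate in the sub-Gaussian norm (Lemma~\ref{lem:psi}), which we have not seen elsewhere. No estimate from the papers above is used in the proofs.

\section{Problem setting}\label{sec:setting}

Given data $x_1,\dots,x_J\in\R^d$ and a symmetric positive definite matrix $\Sigma$, the target is the mixture $\frac1J\sum_j\mathcal N(x_j,\Sigma)$. The forward process of \cite{liu,wang} multiplies a sample by $1-t$ and adds independent $\mathcal N(0,t\I)$ noise. Its law at time $t\in[0,1]$ is therefore
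\[
\frac1J\sum_{j=1}^J\mathcal N\big((1-t)x_j,\Sigma_t\big),\qquad \Sigma_t:=(1-t)^2\Sigma+t\I .
\]
With the exact score of this law, the probability flow ODE is \cite[Eq.~(3.12)]{wang}
\begin{equation}\label{eq:ode}
\dot z_t=f(z_t,t),\qquad f(z,t):=A_tz-B_t\,m(z,t),\qquad m(z,t):=\sum_{j=1}^J w_j(z,t)\,x_j ,
\end{equation}
where $A_t:=\frac12\dot\Sigma_t\Sigma_t^{-1}$, $B_t:=\frac{1+t}2\Sigma_t^{-1}$, and the weights sum to one and satisfy
\begin{equation}\label{eq:weights}
w_j(z,t)\propto\exp\Big(-\tfrac12\big(z-(1-t)x_j\big)^\top\Sigma_t^{-1}\big(z-(1-t)x_j\big)\Big).
\end{equation}
The ODE is solved from $t=1$ down to $t=0$. Since $f$ is smooth and grows at most linearly in $z$, each $z_1$ determines a unique solution. For $h=1/K$ and $t_k:=1-kh$, the Euler scheme \cite[Eq.~(3.13)]{wang} is
\begin{equation}\label{eq:euler}
z^0=z_1,\qquad z^{k+1}=z^k-hf(z^k,t_k),\qquad k=0,\dots,K-1 .
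\end{equation}

\section{Error estimates of the Euler scheme}\label{sec:analysis}

We address two questions:
\begin{itemize}
\item \emph{How large is $z_0-z^K$ for a given starting point $z_1$?}
\item \emph{How large is it on average, in $\ell_2$ and in $\ell_\infty$, when $z_1\sim\mathcal N(0,\I)$?}
\end{itemize}
The hypotheses are those of \cite{wang}.

\begin{assumption}\label{ass}
We have $\|x_j\|_2\le M$ for all $j$, and the eigenvalues of $\Sigma$ lie in $[\lmin,\lmax]$ with $\lmin>0$.
\end{assumption}

Put $\kappa:=\min\{\lmin,\frac12\}$. The letter $C$ denotes constants that depend only on $M,\lmin,\lmax$. We write $c$ for such a constant when it is bounded by a universal polynomial in $M,\lmax,1/\kappa$; the distinction matters only in Section~\ref{sec:constants}. Neither depends on $d$, $J$, $h$, or $z_1$. For matrices, $\|\cdot\|_2$ is the operator norm.

\subsection{The softmax form of the reverse ODE}

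Expand the exponent in Eq.~\eqref{eq:weights}. The term $-\frac12z^\top\Sigma_t^{-1}z$ does not depend on $j$ and disappears on normalization. Thus $m(z,t)=\mu(\ell(z,t))$, where
\begin{equation}\label{eq:softmax}
\mu(\ell):=\sum_{j=1}^J\pi_j(\ell)\,x_j,\qquad
\pi_j(\ell):=\frac{e^{\ell_j}}{\sum_i e^{\ell_i}},\qquad
\ell_j(z,t):=x_j^\top(U_tz-V_tx_j),
\end{equation}
with $U_t:=(1-t)\Sigma_t^{-1}$ and $V_t:=\frac12(1-t)^2\Sigma_t^{-1}$. In particular $\|m\|_2\le M$.

Since $(1-t)^2\lmin+t\ge\kappa\big((1-t)^2+2t\big)\ge\kappa$, we have $\|\Sigma_t^{-1}\|_2\le1/\kappa$. Hence $\|B_t\|_2,\|U_t\|_2\le1/\kappa$. Also $\frac{d}{dt}\Sigma_t^{-1}=-\Sigma_t^{-1}\dot\Sigma_t\Sigma_t^{-1}$, so the matrices $A_t,B_t,U_t,V_t$ are bounded by $c$ and are $c$-Lipschitz in $t$.

All of these matrices are functions of $\Sigma$ and commute. Therefore $\frac{d}{dt}(\Sigma_t^{-1/2}z_t)=-\Sigma_t^{-1/2}B_t\,m(z_t,t)$, which has norm at most $c$. Integrating from $t=1$, where $\Sigma_1=\I$, gives
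\begin{equation}\label{eq:apriori}
\|z_t-\Sigma_t^{1/2}z_1\|_2\le c,\qquad 0\le t\le1 .
\end{equation}

\subsection{Error estimates for the Euler iterates}

\subsubsection{The error along one trajectory}

The nonlinearity is handled by the following inequality.

\begin{lemma}\label{lem:softmax}
For $\ell,\delta\in\R^J$, let $\bar\pi:=\int_0^1\pi(\ell+\theta\delta)\,d\theta$, which is a probability vector. Then
\[
\|\mu(\ell+\delta)-\mu(\ell)\|_2\le M\Big(\sum_j\bar\pi_j\delta_j^2\Big)^{1/2}\le M\max_j|\delta_j| .
\]
\end{lemma}

\begin{proof}
With $\pi$ and $\mu$ evaluated at $\ell+\theta\delta$, we have $\frac{d\mu}{d\theta}=\sum_j\pi_j\delta_j(x_j-\mu)$. Since $\sum_j\pi_j\|x_j-\mu\|_2^2\le\sum_j\pi_j\|x_j\|_2^2\le M^2$, the Cauchy--Schwarz inequality gives $\|\frac{d\mu}{d\theta}\|_2^2\le M^2\sum_j\pi_j\delta_j^2$. Now integrate over $\theta$ and use Jensen's inequality.
\end{proof}

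\begin{theorem}\label{thm:path}
Under Assumption~\ref{ass}, every $z_1\in\R^d$ satisfies
\[
\|z_0-z^K\|_2\le c\,e^{L}\,(1+\|z_1\|_2)\,h,\qquad L:=\max_t\|A_t\|_2+M^2/\kappa^2 .
\]
\end{theorem}

\begin{proof}
For $t\in[t_{k+1},t_k]$, let $\Delta$ denote the value of a quantity at $(z_t,t)$ minus its value at $(z^k,t_k)$. The increments $\Delta A,\Delta B,\Delta U,\Delta V$ are deterministic and have norm at most $ch$. The definitions give
\begin{align}
\Delta z&=z_{t_k}-z^k-\textstyle\int_t^{t_k}f(z_s,s)\,ds,\label{eq:dz}\\
\Delta\ell_j&=x_j^\top\big(U_{t_k}\Delta z+(\Delta U)z_t-(\Delta V)x_j\big),\label{eq:dl}\\
\Delta f&=A_{t_k}\Delta z+(\Delta A)z_t-B_{t_k}\Delta m-(\Delta B)m(z_t,t),\label{eq:df}\\
z_{t_{k+1}}-z^{k+1}&=z_{t_k}-z^k-\textstyle\int_{t_{k+1}}^{t_k}\Delta f\,dt .\label{eq:step}
\end{align}
Put $e_k:=\|z_{t_k}-z^k\|_2$ and $\rho:=1+\|z_1\|_2$. By Eq.~\eqref{eq:apriori}, both $z_t$ and $f(z_t,t)$ have norm at most $c\rho$. Applying Eq.~\eqref{eq:dz}, Eq.~\eqref{eq:dl}, Lemma~\ref{lem:softmax}, and Eq.~\eqref{eq:df} in turn, we get
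\begin{align*}
\|\Delta z\|_2&\le e_k+c\rho h, & |\Delta\ell_j|&\le (M/\kappa)\,e_k+c\rho h,\\
\|\Delta m\|_2&\le (M^2/\kappa)\,e_k+c\rho h, & \|\Delta f\|_2&\le Le_k+c\rho h .
\end{align*}
By Eq.~\eqref{eq:step}, $e_{k+1}\le(1+Lh)e_k+c\rho h^2$. Since $e_0=0$, it follows that $e_K\le K(1+Lh)^Kc\rho h^2\le c\,e^L\rho h$.
\end{proof}

\subsubsection{The expected error}

From now on $z_1\sim\mathcal N(0,\I)$. The main theorem of \cite{wang} is immediate, with $\sqrt d$ in place of $d$.

\begin{theorem}\label{thm:l2}
Under Assumption~\ref{ass}, $\ \E\|z_0-z^K\|_2\le C\sqrt d\,h$.
\end{theorem}

\begin{proof}
Take expectations in Theorem~\ref{thm:path} and use $\E\|z_1\|_2\le\sqrt d$.
\end{proof}

For the $\ell_\infty$ estimate we use a norm in which $z_1$ has size at most one in every dimension. The sub-Gaussian norm of a random vector or scalar $Z$ is
\[
\|Z\|_\psi:=\sup_{\|v\|_2=1}\ \sup_{p\ge2}\ p^{-1/2}\big(\E|v^\top Z|^p\big)^{1/p}.
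\]
By Minkowski's inequality it obeys the triangle inequality for sums and integrals. Directly from the definition, $\|QZ\|_\psi\le\|Q\|_2\|Z\|_\psi$ for any deterministic matrix or row vector $Q$, and $\|Z\|_\psi\le R$ whenever $\|Z\|_2\le R$ almost surely. Finally $\|z_1\|_\psi\le1$, because the $L^p$ norm of a standard normal variable is at most $\sqrt p$.

In this norm, Lemma~\ref{lem:softmax} holds with the maximum over $j$ outside the expectation.

\begin{lemma}\label{lem:psi}
Let $\ell,\delta$ be random vectors in $\R^J$ with $\|\ell_j\|_\psi\le R$ and $\|\ell_j+\delta_j\|_\psi\le R$ for all $j$. Then
\[
\|\mu(\ell+\delta)-\mu(\ell)\|_\psi\le C_R\,M\max_j\|\delta_j\|_\psi ,
\]
where $C_R$ depends only on $R$.
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, put $\eta:=\ell+\theta\delta$ and $\bar\eta:=\frac1J\sum_i\eta_i$, so that $\|\eta_j-\bar\eta\|_\psi\le2R$. The inequality of arithmetic and geometric means gives $\sum_ie^{\eta_i}\ge Je^{\bar\eta}$, that is, $J\pi_j(\eta)\le e^{\eta_j-\bar\eta}$. Expanding the exponential and bounding $L^n$ norms by $L^{2n}$ norms, we find
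\[
\E\big(J\pi_j(\eta)\big)^2\le\E\,e^{2|\eta_j-\bar\eta|}\le1+\sum_{n\ge1}\frac{(4R\sqrt{2n})^n}{n!}=:D^2<\infty .
\]
Averaging over $\theta$ gives $\E\bar\pi_j^2\le D^2/J^2$. For $p\ge2$, Lemma~\ref{lem:softmax} and the inequalities of Jensen and Cauchy--Schwarz now yield
\begin{align*}
\E\|\mu(\ell+\delta)-\mu(\ell)\|_2^p
&\le M^p\sum_j\E\big[\bar\pi_j|\delta_j|^p\big]
\le M^p\sum_j\frac DJ\big(\E|\delta_j|^{2p}\big)^{1/2}\\
&\le D\Big(M\sqrt{2p}\,\max_j\|\delta_j\|_\psi\Big)^p .
\end{align*}
Taking $p$-th roots proves the claim with $C_R=\sqrt{2D}$.
\end{proof}

\begin{theorem}\label{thm:linf}
Under Assumption~\ref{ass}, $\ \|z_0-z^K\|_\psi\le Ch$. Consequently, whether or not $\Sigma$ is diagonal,
\[
\E\|z_0-z^K\|_\infty\le C\sqrt{1+\ln d}\;h .
\]
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:apriori}, $\|z_t\|_\psi\le C$, and so $\|f(z_t,t)\|_\psi\le C$. By Eq.~\eqref{eq:euler}, $\|z^{k+1}\|_\psi\le(1+Ch)\|z^k\|_\psi+Ch$, and so $\|z^k\|_\psi\le C$. Hence all the $\ell_j(z_t,t)$ and $\ell_j(z^k,t_k)$ have $\psi$-norm at most $C$, and Lemma~\ref{lem:psi} applies to them.

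Put $e_k:=\|z_{t_k}-z^k\|_\psi$. Applying Eq.~\eqref{eq:dz}, Eq.~\eqref{eq:dl}, Lemma~\ref{lem:psi}, and Eq.~\eqref{eq:df} in turn shows that each of $\Delta z$, $\Delta\ell_j$, $\Delta m$, $\Delta f$ has $\psi$-norm at most $C(e_k+h)$. By Eq.~\eqref{eq:step}, $e_{k+1}\le(1+Ch)e_k+Ch^2$, and therefore $e_K\le Ch$.

Finally, for $p:=2+\ln d$,
\[
\E\|z_0-z^K\|_\infty\le\Big(\sum_{i=1}^d\E\big|(z_0-z^K)_i\big|^p\Big)^{1/p}\le d^{1/p}\sqrt p\;e_K\le C\sqrt{1+\ln d}\;h .\qedhere
\]
\end{proof}

\subsection{Discussion of the constants}\label{sec:constants}

Theorems~\ref{thm:l2} and~\ref{thm:linf} imply Theorems~3.8 and~3.9 of \cite{wang}. We now check that Theorem~\ref{thm:path} also implies their Theorem~3.7, including its explicit dependence on the parameters. Put
\[
L_0:=\frac{1+2\lmax+8M^2}{4\kappa^2}\ge1 .
\]
Apart from an absolute factor, the bound stated there is
\[
e^{L_0}\,\frac{(1+\lmax)^2(1+M)\big(1+\gamma(M+\|z_1\|_2)+M\big)^2}{(1+2\lmax+8M^2)\,\kappa}\,h
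\ \ge\ \frac{e^{L_0}}{L_0}\,(1+\|z_1\|_2)\,h ,
\]
where $\gamma=\max\{\sqrt{\lmax},1\}/\min\{\sqrt{\lmin},\frac14\}\ge1$.

The eigenvalues of $A_t$ are $(\frac12-(1-t)\lambda)/\sigma$, where $\lambda$ is an eigenvalue of $\Sigma$ and $\sigma=(1-t)^2\lambda+t\ge\kappa$. Since $(1-t)\lambda\le\sqrt{\lambda\sigma}$, we obtain
\[
L\le\frac1{2\kappa}+\sqrt{\frac{\lmax}{\kappa}}+\frac{M^2}{\kappa^2}
\le\Big(\frac1{8\kappa^2}+\frac12\Big)+\Big(\frac{\lmax}{4\kappa^2}+\kappa\Big)+\frac{M^2}{\kappa^2}
\le\frac{L_0}2+1 .
\]
Each of $M,\lmax,1/\kappa$ is at most $2L_0$, so $c$ is bounded by a universal polynomial in $L_0$. Hence $c\,e^L$ is at most an absolute multiple of $e^{L_0}/L_0$, as required.

Our bound for the constant in Theorem~\ref{thm:l2} is still exponential in $M^2/\kappa^2$. The constant in Theorem~\ref{thm:linf} is much larger, because $C_R$ enters the exponent. We have not tried to optimize either.

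\section{Closed-form examples}\label{sec:examples}

\subsection{Verification that the rates are sharp}

Take $J=1$, $x_1=0$, and $\Sigma=\I$. Then
\[
f(z,t)=a(t)z,\qquad a(t)=\frac{2t-1}{2(1-t+t^2)},\qquad a(1-t)=-a(t),\qquad |a(t)|<1 .
\]
By antisymmetry, $z_0=z_1$ and $\sum_{k=0}^{K-1}a(t_k)=a(1)=\frac12$. Thus $z^K=qz_1$, where
\[
0<q=\prod_{k=0}^{K-1}\big(1-ha(t_k)\big)\le e^{-h/2}\le1-\frac h3 .
\]
In every norm, therefore, $\|z_0-z^K\|\ge\frac h3\|z_1\|$. Since $\E\|z_1\|_2$ is of order $\sqrt d$ and $\E\|z_1\|_\infty$ is of order $\sqrt{1+\ln d}$, neither rate can be improved.

The experiments in \cite[Section~4.1]{wang} report roughly linear growth of the $\ell_2$ error in $d$. We have not rerun them, but Theorem~\ref{thm:l2} shows that such growth cannot persist as $d\to\infty$ with $M,\lmin,\lmax$ fixed.

\subsection{The Lipschitz constant of the drift in $\ell_\infty$}\label{sec:gap}

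The proof of \cite[Theorem~3.9]{wang} transfers the Euclidean estimates to $\ell_\infty$, on the ground that all matrices involved are diagonal when $\Sigma$ is. The Jacobian of the drift is an exception. Take $d\ge2$, $\Sigma=\I$, $J=2$, and $x_1=-x_2=x$, where
\[
x=\tfrac1{\sqrt2}\big(1,(d-1)^{-1/2},\dots,(d-1)^{-1/2}\big),\qquad\|x\|_2=1 .
\]
Then $f(z,0)=-\frac12z-\frac12x\tanh(x^\top z)$, whose Jacobian at $z=0$ is $-\frac12(\I+xx^\top)$. The absolute values of the off-diagonal entries in the first row sum to $\frac14\sqrt{d-1}$. So the drift has no dimension-free Lipschitz constant in $\ell_\infty$. Lemma~\ref{lem:psi} provides the substitute, and Theorem~\ref{thm:linf} shows that the statement in \cite{wang} is nevertheless true.

\section{Conclusion}

Once the common quadratic term is removed from the mixture weights, the Euler analysis of the training-free diffusion model reduces to one softmax inequality and one recursion. In the Euclidean norm, the recursion gives the pathwise estimate and the optimal rate $\sqrt d\,h$. In the sub-Gaussian norm, it gives a dimension-free error and the optimal $\ell_\infty$ rate $\sqrt{1+\ln d}\;h$. The cancellation relies on the components sharing one covariance, and mixtures with unequal covariances would need a different argument.

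\begin{thebibliography}{99}

\bibitem{beyler} E.~Beyler and F.~Bach, \emph{Convergence of deterministic and stochastic diffusion-model samplers: A simple analysis in Wasserstein distance}, arXiv:2508.03210, 2025.

\bibitem{chen} Y.~Chen, X.~Cheng, J.~Niles-Weed, and J.~Weare, \emph{Convergence of unadjusted Langevin in high dimensions: Delocalization of bias}, arXiv:2408.13115, 2024.

\bibitem{gatmiry} K.~Gatmiry, S.~Chen, and A.~Salim, \emph{High-accuracy and dimension-free sampling with diffusions}, arXiv:2601.10708, 2026.

\bibitem{hairer} E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner, \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}, 2nd ed., Springer, 1993.

\bibitem{ho} J.~Ho, A.~Jain, and P.~Abbeel, \emph{Denoising diffusion probabilistic models}, in Advances in Neural Information Processing Systems 33, 2020.

\bibitem{liu} Y.~Liu, M.~Yang, Z.~Zhang, F.~Bao, Y.~Cao, and G.~Zhang, \emph{Diffusion-model-assisted supervised learning of generative models for density estimation}, J. Mach. Learn. Model. Comput., 5 (2024).

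\bibitem{meng} X.~Meng and Z.~Wang, \emph{Pathway to $O(\sqrt d)$ complexity bound under Wasserstein metric of flow-based models}, arXiv:2512.06702, 2025.

\bibitem{mik} D.~Mikulincer and Y.~Shenfeld, \emph{On the Lipschitz properties of transportation along heat flows}, in Geometric Aspects of Functional Analysis, Springer, 2023.

\bibitem{scarvelis} C.~Scarvelis, H.~S\'aez de Oc\'ariz Borde, and J.~Solomon, \emph{Closed-form diffusion models}, arXiv:2310.12395, 2023.

\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole, \emph{Score-based generative modeling through stochastic differential equations}, in International Conference on Learning Representations, 2021.

\bibitem{steph} A.~St\'ephanovitch, \emph{Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities}, arXiv:2604.06065, 2026.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

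\bibitem{wang} P.~Wang, Z.~Zhang, M.~Yang, F.~Bao, Y.~Cao, and G.~Zhang, \emph{Error estimates of a training-free diffusion model for high-dimensional sampling}, arXiv:2601.19740, 2026.

\end{thebibliography}

\end{document}
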